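\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\ball}{\mathsf{Ball}}
\newcommand{\ct}{\mathsf{ct}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\topl}{\mathrm{Top}_\ell}
\newcommand{\topq}{\mathrm{Top}_\ell^{(q)}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\mnk}{\textsf{Max-Norm $k$Center}}
\newcommand{\fmnk}{\textsf{Fair Max-Norm $k$Center}}
\newcommand{\alg}{\textsf{ALG-Borrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
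\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\title{Constant-Factor Approximations for Maximum-of-Norm $k$-Center\\
with Coverage and Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In maximum-of-norm $k$-center, we open at most $k$ facilities in a metric space and connect each client to several of them. Each client has lower and upper bounds on its number of connections, and the total number of connections must reach a coverage target. All clients measure their connection distances with one symmetric monotone norm $f$, and the largest of these values is to be minimized. Deng (2020) gave an $O(\log n)$-approximation when $f$ is a maximum of ordered norms.

We give a deterministic polynomial-time $8$-approximation for every symmetric monotone norm, assuming only that the norm can be evaluated exactly. No constraint is violated. The same factor holds for Deng's fair variant, in which lower bounds on the expected numbers of connections replace the coverage target. When coverage and fairness are imposed together, we obtain a $12$-approximation.
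\end{abstract}

\section{Introduction}

A client that is connected to several facilities has a vector of distances, and there are many reasonable ways to turn this vector into a cost. Fault-tolerant $k$-center takes its largest entry. One may instead take the sum of all entries, the sum of the $\ell$ largest (the $\topl$ norm), or the $L_q$ norm of the $\ell$ largest (the $\topq$ norm). Non-negative combinations of $\topl$ norms are called \emph{ordered norms}, and a maximum of finitely many ordered norms is a \emph{maximum ordered norm}. All of these are \emph{symmetric monotone norms}: they are invariant under permutations of the coordinates, and non-decreasing in each coordinate on non-negative vectors.

Deng~\cite{deng} proposed the following common framework. Below, $\calC$ is the set of clients, $\calF$ is the set of facilities, $d$ is a metric on $\calC\cup\calF$ (co-located points are allowed), and $n=|\calC|+|\calF|$. For $X\subseteq\calF$ we write $\cost(j,X)=f\big((d(i,j))_{i\in X}\big)$, padding the vector with zeros as needed.

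\begin{definition}[\mnk]\label{def:center}
The input consists of the metric, integers $k\ge1$ and $m\ge0$, integers $0\le l_j\le r_j$ for $j\in\calC$, and a symmetric monotone norm $f$ on $\mathbb{R}^k$. A \emph{solution} is a set $S\subseteq\calF$ with $|S|\le k$, together with sets $S_j\subseteq S$ such that $l_j\le|S_j|\le r_j$ for all $j$ and $\sum_j|S_j|\ge m$. We seek a solution of minimum cost $\max_j\cost(j,S_j)$.
\end{definition}

We call $\sum_j|S_j|\ge m$ the \emph{coverage constraint}. Because of it, an algorithm has to decide how many connections each client receives, as well as where to open facilities. For example, $l_j=0$ and $r_j=1$ gives $k$-supplier with outliers.

\begin{definition}[\fmnk]\label{def:fair}
In addition to the input above, each client has a rational number $e_j\in[l_j,r_j]$. We seek a distribution over solutions with $\E|S_j|\ge e_j$ for all $j$ that minimizes the largest cost of a solution in its support.
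\end{definition}

The fair problem studied in~\cite{deng} is the case $m=0$. That paper leaves the coverage constraint out because of a technical difficulty in combining it with fairness.

For \mnk, and for \fmnk{} with $m=0$, Deng~\cite[Theorems 6 and 8]{deng} proved the factor $3\cdot4^{1/q}+\epsilon$ for $\topq$ norms and the factor $O(\log n)$ for maximum ordered norms. The latter extends to general norms under further assumptions on $f$, through a reduction of Chakrabarty and Swamy~\cite{cs}. Deng also showed that the estimate responsible for the logarithm is tight, even for a single ordered norm. We know of no published improvement of these bounds.

For the load balancing problem introduced in the same paper, a constant factor is out of reach. Ayyadevara, Bansal and Prabhu~\cite{abp} proved that it is $\Omega(\log^\delta n)$-hard to approximate, for some $\delta>0$, unless $\mathsf{NP}\subseteq\mathsf{ZTIME}(n^{O(\log\log n)})$. We show that the clustering problem behaves differently.

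\subsection{Our Results}

Throughout, all clients use the same norm $f$. We access $f$ only through its values, which we assume can be computed and compared exactly. Our main result removes the logarithm for all norms.

\begin{theorem}\label{thm:center}
There is a deterministic polynomial-time algorithm for \mnk{} whose approximation factor is
\begin{enumerate}
\item $8$, for every symmetric monotone norm $f$;
\item $2^{1+1/q}+(1+3^q)^{1/q}$, when $f$ is a $\topq$ norm with $q\ge1$.
\end{enumerate}
\end{theorem}

In the fairness setting we get the same guarantees, and we can also keep the coverage constraint.

\begin{theorem}\label{thm:fair}
For \fmnk{} with any symmetric monotone norm, one can compute in polynomial time an explicit feasible distribution that achieves
\begin{enumerate}
\item the approximation factors of Theorem~\ref{thm:center}, if $m=0$;
\item the approximation factor $12$, for arbitrary $m$.
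\end{enumerate}
\end{theorem}

\begin{remark*}
For every norm, the case $l_j=r_j=1$ is $k$-supplier, so a factor below $3$ is NP-hard to achieve~\cite{hs}. We do not determine the optimal constant. For $\topq$ norms, our bound is better than that of~\cite{deng} when $1\le q\le2$. In particular, it replaces $12+\epsilon$ by $8$ for $\topl$. For $\topq$ norms with $q>2$ we claim no improvement in the factor.
\end{remark*}

We also consider the two other facility constraints of~\cite{deng}. For a knapsack constraint and fixed $\epsilon>0$, we obtain the factor $10+\epsilon$ for every symmetric monotone norm. The budget is exceeded by a factor of at most $1+\epsilon$, and not at all when $m=0$ (Appendix~\ref{app:knapsack}). The earlier algorithm has the same budget violation, has a logarithmic factor for maximum ordered norms, and may open a location several times. For a matroid constraint, the hardness of~\cite{abp} carries over and rules out a constant factor under the same assumption (Appendix~\ref{app:matroid}).

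\subsection{Outline of Techniques and Contributions}

Let $B$ be a guess of the optimum, and let $\rho_t$ be the distance at which $t$ equal connections cost exactly $B$. In a solution of cost $B$, the $t$-th longest connection of any client is at most $\rho_t$. This condition is linear, and our LP contains little else. It is not enough for the rounding to preserve it approximately, since for $f=L_1$ the vector $(\rho_1,\dots,\rho_k)$ has norm $\Theta(B\log k)$. We therefore round so that each client pays for only \emph{two} of the radii $\rho_t$.

A client with $u$ fractional connections can be moved by a distance of about $\rho_{u/2}$ at cost $O(B)$. This is the first radius, and it lets us pass to well-separated representatives. Each representative opens its nearest facilities, which cost at most $B$ however many distance scales they span. It may still lack some number $v$ of connections. In that case we show that the closest other representative lies within $2\rho_v$, the second radius, and has at least $v$ open facilities. The whole deficit can then be borrowed from this one neighbor, even if the neighbor's demand is much smaller. The reason is that both use the same norm: a neighbor with small demand is far away, so few connections can reach halfway to it.

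Several ingredients come from earlier work. Filtering in order of fractional coverage was used by Chakrabarty, Goyal and Krishnaswamy~\cite{cgk} and by Harris et al.~\cite{harris}, building on~\cite{hs}. Disjoint balls around representatives, with the closest representative as a fallback, are familiar from $k$-median rounding~\cite{cgts,cl}. Kumar and Raichel~\cite{kr} obtain fault tolerance by opening the nearest neighbors of a few centers. Our contribution is the choice of radii and the borrowing argument, which together handle an arbitrary norm and variable demands.

To combine fairness with coverage, we follow the scheme of Anegg et al.~\cite{aakz}: dualize, and then either round, solve a dynamic program, or cut on the number of facilities in a union of balls. In our problem the representatives are separated at many different scales, which obstructs the dynamic program. We show that whenever this happens, one facility can be saved by borrowing one more.

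\subsection{Other Related Work}

Khuller, Pless and Sussmann~\cite{kps} give constant factors for fault-tolerant $k$-center. Chakrabarty, Cote and Sarkar~\cite{ccs} study fault-tolerant $k$-supplier with outliers. There a client counts only if its whole demand is met, whereas the coverage constraint here counts connections.

Norms have also been applied in other ways. In minimum-norm $k$-clustering~\cite{cs}, each client has one connection and the norm is taken across clients. Herold, Kipouridis and Spoerhase~\cite{hks} take one norm within each cluster and another across clusters. Deng, Li and Rabani~\cite{dlr} give an $O(\log n)$-approximation for load balancing with general inner and outer norms.

\section{Preliminaries}

We assume that the instance is feasible and that $k\le|\calF|$. Let $\phi(t)$ be the norm of a vector with $t$ ones and all other entries zero. Then $\phi$ is non-decreasing and subadditive, and $\phi(1)>0$. The set function $\cost(j,\cdot)$ is also monotone and subadditive. The triangle inequalities for $d$ and $f$ give
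\begin{equation}\label{eq:shift}
\cost(j,X)\le d(j,j')\,\phi(|X|)+\cost(j',X).
\end{equation}
Let $\ball(j,\rho)=\{i\in\calF:d(i,j)\le\rho\}$. Let $N_t(j)$ be the set of the $t$ facilities nearest to $j$, with ties broken in a fixed order.

For $B\ge0$, define
\[
\rho_t=B/\phi(t)\quad(t\in[k]),\qquad
U_j=\max\{t:\ 0\le t\le\min\{r_j,k\},\ \cost(j,N_t(j))\le B\}.
\]
Note that $\rho_1\ge\dots\ge\rho_k$. The variable $y_i$ indicates that $i$ is open, and $u_j$ stands for $|S_j|$. Our relaxation $\calP(B)$ consists of all $(y,u)\in[0,1]^\calF\times\mathbb{R}^\calC$ with
\begin{align}
l_j\le u_j&\le U_j &&\forall j\in\calC,\label{lp:range}\\
y(\ball(j,\rho_t))&\ge u_j-(t-1) &&\forall j\in\calC,\ t\in[k],\label{lp:ball}\\
\textstyle\sum_{j\in\calC}u_j&\ge m,\label{lp:cover}\\
y(\calF)&\le k.\label{lp:card}
\end{align}

\begin{claim}\label{claim:valid}
Every solution of cost at most $B$ gives an integral point of $\calP(B)$.
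\end{claim}
\begin{proof}
After sorting, the distances from $j$ to $N_{|S_j|}(j)$ are entrywise at most the distances to $S_j$. This gives~\eqref{lp:range}. If $t$ facilities of $S_j$ were farther than $\rho_t$ from $j$, then $\cost(j,S_j)>\rho_t\phi(t)=B$. This gives~\eqref{lp:ball}. The remaining constraints hold by definition.
\end{proof}

The polytope depends on $B$ only through the tests $d(i,j)\phi(t)\le B$ and $\cost(j,N_t(j))\le B$. Call the left-hand sides of these tests, together with $0$, the \emph{candidates}. There are polynomially many. Let $\opt$ be the optimum of the problem at hand, and let $B^\star$ be the largest candidate that is at most $\opt$. Then
\begin{equation}\label{eq:guess}
B^\star\le\opt\qquad\text{and}\qquad\calP(B^\star)=\calP(\opt).
\end{equation}
The algorithms of Section~\ref{sec:center} try all candidates and keep the best output, so it suffices to analyze $B=B^\star$.

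We use the ellipsoid method in the following form~\cite[Chapter 6]{gls}. Suppose that each query point is answered by an inequality that it violates, taken from a fixed family of rational inequalities of polynomial encoding length. Then after polynomially many queries, the inequalities returned have no common solution.

\section{Maximum-of-Norm $k$Center}\label{sec:center}

\subsection{Symmetric Monotone Norms}

Fix $(y,u)\in\calP(B)$. Clients with $u_j=0$ receive $S_j=\emptyset$ and are ignored. For each other client, put
\begin{equation}\label{eq:standard}
n_j=\ceil{u_j},\qquad t_j=\ceil{n_j/2},\qquad \delta_j=2\rho_{t_j}.
\end{equation}
We will later use a second choice of $t_j$ and $\delta_j$. For this reason, Lemmas~\ref{lem:structure} and~\ref{lem:round} assume only that the $t_j$ are integers and that
\begin{equation}\label{eq:params}
1\le t_j\le\ceil{n_j/2},\qquad \delta_j\ge2\rho_{t_j},\qquad
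u_j\ge u_{j'}\ \Longrightarrow\ \delta_j\le\delta_{j'}.
\end{equation}

\paragraph{The procedure \alg.}
\begin{enumerate}
\item \emph{Filter.} Start with $\calR=\emptyset$ and scan the clients in non-increasing order of $u_j$. If some $p\in\calR$ has $d(j,p)\le\delta_j$, attach $j$ to one such $p$. Otherwise add $j$ to $\calR$ and attach it to itself. The members of $\calR$ are the \emph{representatives}.

\item \emph{Split the demands.} For $p\in\calR$, let $\sigma(p)$ be a closest other representative, and let $D_p=d(p,\sigma(p))$. Put
\[
v_p=|\{t\in[k]:2\rho_t\ge D_p\}|,\qquad c_p=u_p-v_p,\qquad A_p=\ball(p,\rho_{v_p+1}).
\]
If $p$ is the only representative, take $D_p=\infty$ and $v_p=0$, and disregard $\sigma(p)$.

\item \emph{Open.} Take a vector $b\in\{0,1\}^\calR$, to be specified later, with $b_p=0$ whenever $u_p$ is an integer. For each $p\in\calR$, open the set $O_p=N_{\floor{c_p}+b_p}(p)$.

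\item \emph{Borrow and connect.} Let $L_p$ consist of any $v_p$ facilities of $O_{\sigma(p)}$, and let $T_p=O_p\cup L_p$. If $j$ is attached to $p$, let $S_j$ consist of any $\min\{n_j,|T_p|\}$ facilities of $T_p$.
\end{enumerate}

\begin{lemma}\label{lem:structure}
The following hold for every $p\in\calR$.
\begin{enumerate}[(i)]
\item $v_p\le t_p-1$ and $v_p\le t_{\sigma(p)}-1$.
\item $\floor{c_p}\ge n_p-t_p\ge t_p-1$.
\item $y(A_p)\ge c_p$, and $A_p$ is disjoint from $A_{p'}$ for every other $p'\in\calR$.
\end{enumerate}
\end{lemma}
\begin{proof}
If representative $p'$ is scanned after representative $p$, then $d(p,p')>\delta_{p'}\ge\delta_p$. Consequently, for every $p\in\calR$,
\begin{equation}\label{eq:separated}
D_p>\max\{\delta_p,\delta_{\sigma(p)}\}\ge\max\{2\rho_{t_p},2\rho_{t_{\sigma(p)}}\}.
\end{equation}
The radii are non-increasing, so the indices with $2\rho_t\ge D_p$ are exactly $1,\dots,v_p$. By~\eqref{eq:separated}, neither $t_p$ nor $t_{\sigma(p)}$ is among them. This proves (i). It also shows that $v_p+1\le k$, so $A_p$ is well defined.

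For (ii), we have $\floor{c_p}=\floor{u_p}-v_p\ge(n_p-1)-(t_p-1)$, and $2t_p\le n_p+1$.

The inequality in (iii) is~\eqref{lp:ball} with $t=v_p+1$. By the definition of $v_p$, we have $\rho_{v_p+1}<D_p/2\le d(p,p')/2$. The same holds with $p$ and $p'$ exchanged, so the balls are disjoint.
\end{proof}

To choose $b$, we write the relevant counts as affine functions on the box
\[
\calQ=\{b\in[0,1]^\calR:\ b_p=0\text{ whenever }u_p\in\mathbb{Z}\}.
\]
For $j$ attached to $p$, define
\[
K(b)=\sum_{p'\in\calR}(\floor{c_{p'}}+b_{p'}),\qquad
\ct_j(b)=\begin{cases}n_j&\text{if }n_j\le\floor{u_p},\\ \floor{u_p}+b_p&\text{otherwise.}\end{cases}
\]
Put $\ct_j=0$ if $u_j=0$. All these functions are non-decreasing in $b$. Let $\beta\in\calQ$ be given by $\beta_p=u_p-\floor{u_p}$.

\begin{lemma}\label{lem:round}
We have $K(\beta)=\sum_pc_p\le k$, and $\ct_j(\beta)\ge u_j$ for all $j$. For every integral $b\in\calQ$, the procedure \alg{} is well defined and opens $K(b)$ facilities. Its output satisfies $|S_j|=\ct_j(b)\in[l_j,r_j]$ and, when $u_j>0$,
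\[
\cost(j,S_j)\le\delta_j\phi(n_j)+4B.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:structure}(iii) and~\eqref{lp:card} give $\sum_pc_p\le k$. If $j$ is attached to $p$, then $u_p\ge u_j$. The value $\ct_j(\beta)$ is either $n_j$ or $u_p$, so it is at least $u_j$.

Now let $b$ be integral. Since $y\le1$ and $y(A_p)\ge c_p$, the ball $A_p$ contains at least $\ceil{c_p}\ge\floor{c_p}+b_p$ facilities. Hence $O_p\subseteq A_p$, the sets $O_p$ are disjoint, and $K(b)$ facilities are opened. By Lemma~\ref{lem:structure}(i) and (ii),
\[
|O_{\sigma(p)}|\ge t_{\sigma(p)}-1\ge v_p,
\]
so the set $L_p$ exists. Thus $|T_p|=\floor{u_p}+b_p$ and $|S_j|=\ct_j(b)$. This number lies between $\floor{u_j}$ and $\ceil{u_j}$, and therefore in $[l_j,r_j]$.

It remains to bound the cost. Since $|O_p|\le n_p\le U_p$, we have $\cost(p,O_p)\le B$ for every representative $p$. If $v_p\ge1$, then $D_p\le2\rho_{v_p}$, and~\eqref{eq:shift} gives
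\begin{equation}\label{eq:borrow}
\cost(p,L_p)\le D_p\,\phi(v_p)+\cost(\sigma(p),O_{\sigma(p)})\le2B+B.
\end{equation}
If $v_p=0$, then $L_p$ is empty. In both cases $\cost(p,T_p)\le4B$. For $j$ attached to $p$, a second application of~\eqref{eq:shift} gives
\begin{equation}\label{eq:client}
\cost(j,S_j)\le\delta_j\phi(n_j)+\cost(p,T_p),
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
Let $B=B^\star$. By Claim~\ref{claim:valid} and~\eqref{eq:guess}, we can compute a point $(y,u)\in\calP(B)$. Run \alg{} with the parameters~\eqref{eq:standard}. The polytope $\{b\in\calQ:K(b)\le k\}$ is a unit cube with an integer bound on the sum of the coordinates, so its vertices are integral. It contains $\beta$. Choose a vertex $b$ that maximizes $\sum_j\ct_j(b)$. Then
\[
\sum_j|S_j|=\sum_j\ct_j(b)\ge\sum_j\ct_j(\beta)\ge\sum_ju_j\ge m,
\]
so the output is a solution.

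Since $n_j\le2t_j$, we have $\phi(n_j)\le2\phi(t_j)$, and so $\delta_j\phi(n_j)\le4B$. By Lemma~\ref{lem:round}, the cost is at most $8B\le8\opt$.

For a $\topq$ norm we have $\phi(t)=\min\{t,\ell\}^{1/q}$, which gives $\delta_j\phi(n_j)\le2^{1+1/q}B$. Moreover,
\[
\cost(p,T_p)^q\le\cost(p,O_p)^q+\cost(p,L_p)^q\le(1+3^q)B^q.
\]
Substituting both bounds in~\eqref{eq:client} proves the second item.
\end{proof}

\begin{remark*}
To compare the second item with $3\cdot4^{1/q}$, divide our factor by $4^{1/q}$. By H\"older's inequality, $(1+3^q)^{1/q}$ is log-convex in $1/q$, so the quotient is convex in $1/q$. It equals $2$ at $q=1$ and $\sqrt2+\sqrt{10}/2<3$ at $q=2$. It is therefore below $3$ for all $q\in[1,2]$.
\end{remark*}

\subsection{Fair Max-Norm $k$Center}

Lemma~\ref{lem:round} preserves the fractional demand of each client separately. When $m=0$, it is therefore enough to choose $b$ at random.

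\begin{proof}[Proof of Theorem~\ref{thm:fair}, Item 1]
Let $B=B^\star$. Averaging the points of Claim~\ref{claim:valid} over an optimal distribution shows that $\calP(B)$ has a point with $u_j\ge e_j$ for all $j$. Compute such a point, and run \alg{} with the parameters~\eqref{eq:standard}.

We choose $b$ by systematic sampling. List the representatives as $p_1,\dots,p_h$, and put $s_a=\beta_{p_1}+\dots+\beta_{p_a}$, with $s_0=0$. For $\theta$ uniform in $[0,1)$, set
\[
b_{p_a}=\floor{s_a+\theta}-\floor{s_{a-1}+\theta}.
\]
Then $b$ is an integral point of $\calQ$ and $\E b=\beta$. Also $\sum_pb_p=\floor{s_h+\theta}\le\ceil{s_h}$, so $K(b)\le\ceil{K(\beta)}\le k$. Every outcome is thus a solution, and it obeys the cost bounds proved for Theorem~\ref{thm:center}. Since $\ct_j$ is affine, $\E|S_j|=\ct_j(\beta)\ge e_j$. Finally, $b$ is constant on each of at most $h+1$ intervals of values of $\theta$, so the distribution can be listed explicitly.
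\end{proof}

For $m>0$, this sampling meets the coverage constraint only in expectation. To meet it in every outcome we use the next lemma, whose proof is in Appendix~\ref{app:core}.

\begin{lemma}\label{lem:core}
There is a polynomial-time algorithm that, given $B\ge0$, $\alpha\in\mathbb{Q}_{\ge0}^\calC$ and $\tau\in\mathbb{Q}$, does one of the following.
\begin{itemize}
\item It returns a solution of cost at most $12B$ with $\sum_j\alpha_j|S_j|\ge\tau$.
\item It correctly reports that $\calP(B)$ has no integral point with $\sum_j\alpha_ju_j\ge\tau$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fair}, Item 2]
As in~\cite{aakz,deng}, we run the ellipsoid method on a dual system. Its variables are $\alpha\in\mathbb{R}^\calC$ and $\mu\in\mathbb{R}$, and its constraints are
\[
\alpha\ge0,\qquad\sum_j\alpha_je_j\ge\mu+1,\qquad
\sum_j\alpha_j|S_j|\le\mu\quad\text{for all solutions of cost at most }12B.
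\]
If a query point satisfies the first two conditions, we call Lemma~\ref{lem:core} with $\tau=\sum_j\alpha_je_j$. A returned solution gives a violated constraint, because $\tau>\mu$. If no solution is returned, we abandon this value of $B$.

The value $B=B^\star$ is never abandoned. Indeed, some solution in the support of an optimal distribution has $\sum_j\alpha_j|S_j|\ge\sum_j\alpha_je_j$, and it gives an integral point of $\calP(B^\star)$.

A run that is not abandoned produces a polynomial-size family $\calH$ of solutions whose constraints already make the system infeasible. In particular, $\calH\ne\emptyset$. We claim that some distribution on $\calH$ has $\E|S_j|\ge e_j$ for all $j$. Otherwise, Farkas' lemma gives $\alpha\ge0$ such that $\sum_j\alpha_je_j>\mu:=\max_{\calH}\sum_j\alpha_j|S_j|$. A positive multiple of $(\alpha,\mu)$ would then satisfy the infeasible system. We find the distribution by solving an LP with one variable for each member of $\calH$. For $B=B^\star$, all solutions in its support cost at most $12\opt$.
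\end{proof}

\appendix
\section{Maximum-of-Norm Center Clustering with Further Constraints}

\subsection{Matroid Center}\label{app:matroid}

In \textsf{Max-Norm MatCenter}, the condition $|S|\le k$ is replaced by independence in a matroid on $\calF$. In \textsf{Max-Norm Makespan}, we assign $N$ jobs with sizes $p(i,j)\in[0,\infty]$ to $M$ machines, and minimize the largest $f$-norm of the sizes on a machine.

Ayyadevara et al.~\cite[Theorem 1.2]{abp} prove that, for some $\delta>0$, every polynomial-time algorithm for the latter problem has ratio $\Omega(\log^\delta N)$, unless $\mathsf{NP}\subseteq\mathsf{ZTIME}(n^{O(\log\log n)})$. Their instances have $M\le N^{O(1)}$ and use the same ordered norm on all machines~\cite[Section 4.1]{abp}.

\begin{corollary}
Unless $\mathsf{NP}\subseteq\mathsf{ZTIME}(n^{O(\log\log n)})$, every polynomial-time algorithm for \textsf{Max-Norm MatCenter} has ratio $\Omega(\log^\delta n)$. This holds even for a partition matroid, an ordered norm and $m=0$.
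\end{corollary}
\begin{proof}
For each machine $i$, create a client that needs exactly $N$ connections, and make it the center of a star. The star has a facility $(i,j)$ at distance $p(i,j)$ for each job $j$ with $p(i,j)<\infty$, and $N$ dummy facilities at distance $0$. Let $p_{\max}$ be the largest finite size. Join each pair of clients by an edge of length $\Lambda=N^2p_{\max}+1$, and use shortest-path distances. The matroid allows one facility for each job and $(M-1)N$ dummies in total, so its rank is at most $MN$.

An assignment of finite cost gives a solution of the same cost: each client takes the facilities of its machine's jobs and fills up with dummies. This cost is at most $Np_{\max}\phi(1)$. Hence an $N$-approximate solution has cost below $\Lambda\phi(1)$, and each of its clients uses only its own star. Such a solution uses $MN$ distinct facilities, so it uses exactly one facility for each job. This defines an assignment of the same cost.
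\end{proof}

\subsection{Knapsack Center}\label{app:knapsack}

In \textsf{Max-Norm KnapCenter}, facilities have weights $\wt_i\ge0$, and the condition $|S|\le k$ is replaced by $\wt(S)\le W$. In this subsection we set $k=|\calF|$.

\begin{theorem}\label{thm:knapsack}
Fix $\epsilon\in(0,1]$. For \textsf{Max-Norm KnapCenter} with any symmetric monotone norm, a polynomial-time algorithm achieves cost at most $(10+\epsilon)\opt$ with $\wt(S)\le(1+\epsilon)W$. All other constraints hold, and no facility is opened twice. If $m=0$, then $\wt(S)\le W$.
\end{theorem}

The nearest facilities may now be heavy, so we need a substitute for $N_t(j)$. We obtain one by enumerating rounded distance profiles, as in~\cite{cs}; see also the NormLin subroutine of~\cite{dlr}. Put $\gamma=(1+\epsilon)(1+2\epsilon)$.

\begin{lemma}\label{lem:profile}
Given $B\ge0$, $j\in\calC$, $A\subseteq\ball(j,\rho_1)$ and $0\le c\le|A|$, a polynomial-time algorithm returns either nothing or a $c$-element set $X\subseteq A$ with $\cost(j,X)\le\gamma B$. If some $c$-element set $X^\star\subseteq A$ has $\cost(j,X^\star)\le B$, then a set $X$ is returned, and $\wt(X)\le\wt(X^\star)$.
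\end{lemma}
\begin{proof}
If $B=0$ or $c=0$, return the $c$ lightest elements of $A$. Otherwise let $g_s=(\epsilon\rho_1/k)(1+\epsilon)^s$ for $0\le s\le h$, where $h$ is the first index with $g_h\ge\rho_1$. Round each distance from $j$ to $A$ up to the next value $g_s$. Let $Z$ consist of $0$, $c$, and the numbers $\floor{(1+\epsilon)^a}\le c$ for integers $a\ge0$.

Enumerate all sequences $c=z_0\ge z_1\ge\dots\ge z_h$ in $Z$. There are at most $2^{h+|Z|}=(2k/\epsilon)^{O(1/\epsilon)}$ of them. Each describes a vector $\vec z$ with $c$ entries from $\{g_0,\dots,g_h\}$, exactly $z_s$ of which are at least $g_s$. Keep the sequence if $f(\vec z)\le\gamma B$. The subsets of $A$ that have, for every $s$, at most $z_s$ rounded distances of value at least $g_s$ form a laminar matroid. Find a lightest independent $c$-element set greedily, if one exists. Its cost is at most $f(\vec z)$. Return the lightest set found over all kept sequences.

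The rounded distance vector $\vec x$ of $X^\star$ satisfies $f(\vec x)\le(1+\epsilon)B+g_0\phi(k)\le(1+2\epsilon)B$. Let $x_s$ be the number of its entries that are at least $g_s$. Let $z_s$ be the least member of $Z$ with $z_s\ge x_s$, so that $z_s\le(1+\epsilon)x_s$. With $g_{-1}=0$, for every $\ell$ we get
\[
\topl(\vec z)=\sum_{s=0}^h(g_s-g_{s-1})\min\{\ell,z_s\}\le(1+\epsilon)\topl(\vec x).
\]
By Ky Fan's dominance theorem, domination in all $\topl$ norms implies domination in every symmetric monotone norm~\cite[Chapter IV]{bhatia}. Hence $f(\vec z)\le\gamma B$. This sequence is kept, and $X^\star$ is independent in its matroid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knapsack}]
If $\Delta$ is the longest connection of an optimal solution, then $\Delta\phi(1)\le\opt\le k\Delta\phi(1)$. We can therefore guess $B\in[\opt,(1+\epsilon)\opt]$.

Let $\calX_{j,t}$ be the family of sets that Lemma~\ref{lem:profile} returns for $A=\ball(j,\rho_t)$, as $c$ varies. Add the constraint $\sum_i\wt_iy_i\le W$ to $\calP(B)$. For each pair $(j,t)$, also add variables that describe a distribution of a set $X\in\calX_{j,t}$, and the linear constraints
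\[
\E|X|\ge u_j-(t-1),\qquad \E\,\wt(X)\le\sum_{i\in\ball(j,\rho_t)}\wt_iy_i.
\]
This LP is feasible: take an optimal solution and apply Lemma~\ref{lem:profile} with $X^\star=S_j\cap\ball(j,\rho_t)$.

Solve the LP, and run Steps 1 and 2 of \alg{} with the parameters~\eqref{eq:standard}. For $p\in\calR$, minimize $\E\,\wt(X)$ over all distributions on $\calX_{p,v_p+1}$ with $\E|X|\ge c_p$. The minimum is at most $\sum_{i\in A_p}\wt_iy_i$, and a basic optimum is supported on at most two sets. Their union $Y_p\subseteq A_p$ satisfies $|Y_p|\ge\ceil{c_p}$ and $\cost(p,Y_p)\le2\gamma B$.

In Step 3, let $O_p$ be the $\floor{c_p}+b_p$ lightest elements of $Y_p$. The counting arguments of Lemma~\ref{lem:round} are unchanged. In~\eqref{eq:borrow} and~\eqref{eq:client}, we now use $\cost(p,O_p)\le2\gamma B$. Every client therefore pays at most $4B+2\gamma B+(2B+2\gamma B)=(6+4\gamma)B$.

The weight of $O_p$ extends to an affine function of $b_p$. Its value at $\beta_p$ is the least weight of a fractional subset of $Y_p$ of size $c_p$, which is at most $\E\,\wt(X)$. Since the balls $A_p$ are disjoint, the total weight at $\beta$ is at most $W$. Maximize $\sum_j\ct_j(b)$ over the points $b\in\calQ$ of total weight at most $W$. The maximum is at least $m$, and a basic optimum has at most one fractional coordinate. Rounding it up gives $\wt(S)\le W+\max_i\wt_i$.

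If $m=0$, we set $r_j=l_j$ at the outset. Then $u$ is integral and $\calQ=\{0\}$, so $\wt(S)\le W$. If $m>0$, we first guess the set $H$ of optimal facilities that are heavier than $\epsilon W$, as in~\cite{deng}. It has at most $1/\epsilon$ elements. Delete the other facilities heavier than $\epsilon W$, reduce the budget by $\wt(H)$, and reset the weights in $H$ to zero. The optimal solution remains feasible, and the output has true weight at most $\wt(H)+(W-\wt(H))+\epsilon W$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}\label{app:core}

Let $\calP'=\{(y,u)\in\calP(B):\sum_j\alpha_ju_j\ge\tau\}$. Call a solution \emph{good} if it has cost at most $12B$ and $\sum_j\alpha_j|S_j|\ge\tau$. In this subsection we run \alg{} with $n_j=\ceil{u_j}$ and
\begin{equation}\label{eq:coarse}
(t_j,\delta_j)=\begin{cases}(1,\ 4\rho_1)&\text{if }n_j=1,\\ (\floor{n_j/2},\ 2\rho_{\floor{n_j/2}})&\text{if }n_j\ge2.\end{cases}
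\end{equation}
These parameters satisfy~\eqref{eq:params}. They also satisfy $\delta_j\phi(n_j)\le6B$, since $n_j\le3\floor{n_j/2}$ for $n_j\ge2$.

\begin{lemma}\label{lem:cases}
Run Steps 1 and 2 of \alg{} on $(y,u)\in\calP'$ with the parameters~\eqref{eq:coarse}. A good solution can be found in polynomial time in each of the following cases:
\begin{enumerate}[(a)]
\item $\sum_{p\in\calR}\ceil{c_p}\le k$;
\item $\sum_{p\in\calR}c_p\le k-1$;
\item two representatives are at distance at most $4\rho_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:round}, the point $\beta$ satisfies
\begin{equation}\label{eq:two}
\sum_j\ct_j(b)\ge m,\qquad\sum_j\alpha_j\ct_j(b)\ge\tau,
\end{equation}
and every integral $b\in\calQ$ gives cost at most $10B$. Increasing $b$ preserves~\eqref{eq:two}. In case (a), we round every coordinate of $\beta$ up, which opens $\sum_p\ceil{c_p}\le k$ facilities.

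In the other cases, minimize $K(b)$ over $b\in\calQ$ subject to~\eqref{eq:two}. A basic optimum has at most two fractional coordinates. Rounding them up gives an integral $b$ that satisfies~\eqref{eq:two} and $K(b)<\sum_pc_p+2$. In case (b), this yields $K(b)\le k$.

In case (c) it yields $K(b)\le k+1$, and we save one facility as follows. Choose $p$ with $D_p\le4\rho_1$, and let $p'=\sigma(p)$. By~\eqref{eq:separated}, both $\delta_p$ and $\delta_{p'}$ are less than $4\rho_1$, so $n_p,n_{p'}\ge2$. Lemma~\ref{lem:structure}(ii) and~\eqref{eq:coarse} then give
\[
|O_p|\ge n_p-t_p\ge t_p\ge1\qquad\text{and}\qquad|O_{p'}|\ge n_{p'}-t_{p'}\ge t_{p'}.
\]
Before Step 4, close one facility of $O_p$, and let $p$ borrow $v_p+1$ facilities from $O_{p'}$. This is possible because $v_p+1\le t_{p'}$. At least $t_p-1$ facilities remain in $O_p$. By Lemma~\ref{lem:structure}(i), this is enough for every representative that borrows from $p$. So at most $k$ facilities are open, and no set $T_{p''}$ or $S_j$ changes its size.

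Only the bound~\eqref{eq:borrow} for $p$ is affected. If $v_p=0$, then $D_p\phi(v_p+1)\le4\rho_1\phi(1)=4B$. If $v_p\ge1$, then $D_p\phi(v_p+1)\le2\rho_{v_p}\cdot2\phi(v_p)=4B$. Thus $\cost(p,T_p)\le B+(4B+B)=6B$. By~\eqref{eq:client}, every client pays at most $12B$.
\end{proof}

\begin{lemma}\label{lem:cut}
Given $(y,u)\in\calP'$, we can find in polynomial time either a good solution or a set $A\subseteq\calF$ with the following property. The inequality $y(A)\le k-1$ fails at the given point and holds at every integral point of $\calP'$.
\end{lemma}
\begin{proof}
We may assume that cases (b) and (c) of Lemma~\ref{lem:cases} both fail. The representatives are then more than $4\rho_1$ apart, so $v_p=0$ and $A_p=\ball(p,\rho_1)$. For $A=\bigcup_pA_p$, we have $y(A)\ge\sum_pc_p>k-1$.

Let $\calC_p$ be the set of all clients within distance $\rho_1$ of some facility of $A_p$. These clients are within $2\rho_1$ of $p$. Hence the sets $\calC_p$ are disjoint, and each has diameter at most $4\rho_1$.

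Consider points $(y',u')$ with $y'$ supported on $A$. For such points, the constraints~\eqref{lp:ball} of a client in $\calC_p$ involve only the facilities of $A_p$. A client outside $\bigcup_p\calC_p$ must have $u'_j=0$. If such a client has $l_j>0$, then $\calP'$ has no point supported on $A$.

Otherwise, for integers $0\le k_p\le k$ and $0\le m_p\le m$, let $G_p(k_p,m_p)$ be the maximum of $\sum_{j\in\calC_p}\alpha_ju'_j$ subject to
\[
y'\in[0,1]^{A_p},\qquad y'(A_p)\le k_p,\qquad\sum_{j\in\calC_p}u'_j\ge m_p,
\]
and to~\eqref{lp:range} and~\eqref{lp:ball} for $j\in\calC_p$, with $y'=0$ outside $A_p$. The value is $-\infty$ if this LP is infeasible. We maximize $\sum_pG_p(k_p,m_p)$ subject to $\sum_pk_p\le k$ and $\sum_pm_p\ge m$. This is a dynamic program over the representatives, whose state is the pair of partial sums. It runs in polynomial time because $m\le k|\calC|$.

Suppose that the maximum is at least $\tau$. The corresponding LP solutions combine to a point $(y',u')\in\calP'$, to which we apply Lemma~\ref{lem:cases}. If case (c) holds for this point, we obtain a good solution. If not, each set $\calC_p$ contains at most one of the new representatives, and all of them lie in $\bigcup_p\calC_p$. A new representative $j\in\calC_p$ satisfies
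\[
c'_j\le u'_j\le y'(\ball(j,\rho_1))\le y'(A_p)\le k_p.
\]
Since $k_p$ is an integer, $\ceil{c'_j}\le k_p$. So case (a) holds, and we again obtain a good solution.

Suppose instead that the maximum is less than $\tau$. An integral point of $\calP'$ supported on $A$ would give the dynamic program a value of at least $\tau$, so no such point exists.

Thus, whenever we find no good solution, every integral point of $\calP'$ opens a facility outside $A$. It then opens at most $k-1$ facilities inside $A$, and we return $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Run the ellipsoid method in the variables $(y,u)$. Answer a query outside $\calP'$ with a violated constraint of $\calP'$. For a query inside $\calP'$, apply Lemma~\ref{lem:cut}, and either stop with a good solution or answer with $y(A)\le k-1$. Every answer has polynomial encoding length and holds at all integral points of $\calP'$. If no good solution is found, then after polynomially many queries the answers are inconsistent, so $\calP'$ has no integral point.
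\end{proof}

\end{document}
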